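# A nearly exponential separation of linear and semidefinite relaxations for Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the Handelman hierarchy of linear programs with the Lasserre hierarchy of semidefinite programs on Max-Cut. We prove that there are constants $\varepsilon>0$ and $C$ such that, for every large $n$, some unweighted $n$-node graph has a Lasserre bound at level $\log^C n$ that is at most $1-\varepsilon$ times its Handelman bound at level $n/\log^C n$. We also prove such a separation from every linear relaxation whose feasible region is independent of the graph and has at most $2^{n/\log^C n}$ inequalities.

**Keywords:** Polynomial optimization; Handelman hierarchy; Lasserre hierarchy; Max-Cut; Extended formulation

## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ nodes. Its maximum cut is the optimal value of

$$\max\ \mathrm{cut}_G(x):=\sum_{ij\in E}(x_i+x_j-2x_ix_j)\qquad\text{s.t. } x\in[0,1]^n. \tag{1}$$

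Let $H_t$ be the cone generated by the products of at most $t$ factors of the form $x_i$ or $1-x_i$. Level $t\ge2$ of the Handelman hierarchy bounds (1) by the linear program

$$\mathrm{han}_t(G)=\min\{\rho:\ \rho-\mathrm{cut}_G\in H_t\}. \tag{2}$$

Park and Hong [18] showed that level $n$ is needed for exactness in the worst case, and that $\mathrm{han}_t(G)$ is at most $n/t$ times the optimum. Their worst case is the complete graph, whose relative error is only $O(1/t)$. We study the error at high levels, and ask whether these very large linear programs are as accurate as small semidefinite programs.

Charikar, Makarychev and Makarychev [6] proved that the ratio can be $2-\delta$ at level $n^{\gamma}$, for a small $\gamma=\gamma(\delta)>0$, on graphs where an eigenvalue bound is nearly exact. A bound of the same kind holds for all linear relaxations of size $2^{n^{\gamma'}}$ [5,13]. However, O'Donnell and Schramm [15] showed that a polynomial level certifies a bound close to the optimum on those graphs. Hopkins, Schramm and Trevisan [11] then showed that level $n^\alpha$ beats the trivial ratio on every graph, for every $\alpha>0$, and asked how far subexponential linear programs can match semidefinite guarantees. Exponential separations are known for quadratic objectives with coefficients of both signs [4,11], but they give no constant relative gap for Max-Cut. The known constant gaps at linear levels [23,25] hold for the Lasserre hierarchy as well, so they do not separate the two.

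We prove that a separation by an absolute constant factor persists up to nearly linear levels. There are graphs on which the Lasserre hierarchy at level $\mathrm{polylog}\,n$ improves by such a factor on the Handelman hierarchy at level $n/\mathrm{polylog}\,n$ (Theorem 5.2). This semidefinite program, of quasi-polynomial size, likewise improves on every graph-independent linear relaxation of size $2^{n/\mathrm{polylog}\,n}$ (Theorem 6.3). To our knowledge, such separations were previously known only against level $n^\gamma$ and size $2^{n^\gamma}$ for a small constant $\gamma$.

Section 2 sets up the two hierarchies. In Section 3, we obtain a separation with error $1/\mathrm{polylog}\,n$ from an uncertainty principle. In Section 4, we show that Dinur's gap amplification [8] raises this error to a constant while moving both levels by polylogarithmic factors only. Section 5 transfers the result to Max-Cut, and Section 6 extends it to general linear programs.

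## 2. Handelman and Lasserre hierarchies

We consider real functions of finitely many variables, each with a finite alphabet. A *$k$-junta* is a function that depends on at most $k$ variables. Let $V_k$ be the span of the $k$-juntas, and let $J_k$ be the cone of sums of nonnegative $k$-juntas.

Let $L$ be a linear functional with $L(1)=1$.

- $L$ is *$k$-local* if it is defined on $V_k$ and is nonnegative on $J_k$.
- $L$ is a *pseudo-expectation of level $d$* if it is defined on $V_{2d}$ and $L(g^2)\ge0$ for all $g\in V_d$.

Distributions on the sets of at most $k$ variables that agree on intersections define a $k$-local functional. A nonnegative junta is a square, so a pseudo-expectation of level $d$ is $d$-local.

The Lasserre bound $\mathrm{las}_d(G)$ is the maximum of $L(\mathrm{cut}_G)$ over the pseudo-expectations of level $d$ on $\{0,1\}^n$. It is the value of a semidefinite program of size $n^{O(d)}$. Every member of $H_t$ restricts to a member of $J_t$ on $\{0,1\}^n$. Hence

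$$\mathrm{han}_t(G)\ge L(\mathrm{cut}_G)\quad\text{for every $t$-local } L. \tag{3}$$

The local functionals are the feasible solutions of the Sherali–Adams hierarchy (RLT), so our lower bounds apply to that hierarchy too.

A *constraint system* $\Phi$ is a list of $|\Phi|$ constraints, with repetitions allowed. Its *arity* is the largest number of variables in a constraint. Let $v_\Phi(x)$ be the fraction of constraints that $x$ violates. For $k$ and $d$ at least the arity, let $\mathrm{lp}_k(\Phi)$ and $\mathrm{sos}_d(\Phi)$ be the minimum of $L(v_\Phi)$ over $k$-local functionals and over pseudo-expectations of level $d$, respectively. Both are nondecreasing in the level.

A map between assignments is *$\ell$-local* if each output variable depends on at most $\ell$ input variables. We call $\Psi$ an *$(\ell,A,B)$-reduction* of $\Phi$ if there are $\ell$-local maps $\mathrm{enc}$, from assignments of $\Phi$ to those of $\Psi$, and $\mathrm{dec}$, in the other direction, such that

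$$A\,v_\Phi-v_\Psi\circ\mathrm{enc}\in J_\ell,\qquad B\,v_\Psi-v_\Phi\circ\mathrm{dec}\in J_\ell. \tag{4}$$

Local reductions between hierarchy gaps were used by Tulsiani [25].

**Lemma 2.1.** *If $\Psi$ is an $(\ell,A,B)$-reduction of $\Phi$, then $\mathrm{lp}_k(\Psi)\le A\,\mathrm{lp}_{\ell k}(\Phi)$ and $\mathrm{sos}_{\ell d}(\Psi)\ge\mathrm{sos}_d(\Phi)/B$, whenever these quantities are defined.*

**Proof.** If $L$ is $\ell k$-local, then $g\mapsto L(g\circ\mathrm{enc})$ is $k$-local. If $L$ is a pseudo-expectation of level $\ell d$, then $g\mapsto L(g\circ\mathrm{dec})$ is one of level $d$. Apply $L$ to (4). □

Below, $\mathrm{poly}(m)$ denotes a quantity $m^{O(1)}$, and all implied constants are absolute.

## 3. A separation with small error

Let $m$ be large, and put $b=2^m$ and $r=m^6$. Let $F$ be the $b\times b$ Walsh–Hadamard matrix, scaled to be orthogonal. The fast transform writes $F=F_m\cdots F_1$, where each $F_j$ is orthogonal and has two nonzero entries $\pm1/\sqrt2$ in every row. We use the following special case of the main Rademacher estimate of [22].

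**Theorem 3.1** (Rudelson and Vershynin [22]). *Let $S$ be a diagonal matrix of independent uniform signs. There is an absolute constant $C_0$ such that, for $2\le s\le b$,*

$$\mathbb E\max_{|I|\le s}\big\|(FSF^T)_{I\times I}\big\|\le C_0m^2\sqrt{s/b}.$$

Take diagonal sign matrices $S_1,\dots,S_r$, and consider $r$ circuits with a common input that compute the maps $U_e=FS_e$. Each *wire* $w$ of these circuits has a unit vector $u_w\in\mathbb R^b$. The $b$ input wires have the standard basis vectors. The wires in layer $j$ of circuit $e$ have the rows of $F_j\cdots F_1S_e$. Every wire $w$ other than an input thus has two predecessors $w',w''$ with

$$u_w=(\pm u_{w'}\pm u_{w''})/\sqrt2. \tag{5}$$

Let $O$ be the set of the $rb$ output wires, those of layer $m$. Given signs $\sigma_w$ for $w\in O$, define

$$R=\sum_{w\in O}\sigma_wu_wu_w^T,\qquad M=I+R/6.$$

**Lemma 3.2.** *There are $k\ge b/\mathrm{poly}(m)$ and choices of the $S_e$ and $\sigma_w$ such that:*

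1. *$\|R\|\le2\sqrt{rm}$;*
2. *$\operatorname{tr}(RM)\ge rb/8$;*
3. *$0\le z^TMz\le2\|z\|^2$ for every $z$ spanned by the vectors of at most $k$ wires.*

**Proof.** Let $s=\lfloor b/(2C_0^2m^4r^6)\rfloor$, and choose the $S_e$ at random. For $e\ne f$ we have $U_eU_f^T=FS_eS_fF^T$. Apply Theorem 3.1 with $2s$ and sum over the pairs $(e,f)$. It follows that we can fix the $S_e$ so that every $s\times s$ submatrix of every $U_eU_f^T$, $e\ne f$, has norm at most $1/r$.

Suppose $O'\subseteq O$ contains at most $s$ outputs of each circuit. The Gram matrix of its vectors has identity blocks on the diagonal and blocks of norm at most $1/r$ elsewhere. Its norm is therefore at most 2, which gives the uncertainty inequality

$$\sum_{w\in O'}\langle u_w,z\rangle^2\le2\|z\|^2\qquad(z\in\mathbb R^b). \tag{6}$$

Now choose the $\sigma_w$ independently and uniformly. We show that each property holds with probability $1-o(1)$.

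We have $\sum_{w\in O}(u_wu_w^T)^2=rI$. The matrix Rademacher inequality [24] gives $\Pr[\|R\|\ge a]\le2b\,e^{-a^2/(2r)}$, which proves property 1.

The trace of $R$ has mean $0$ and variance $rb$. The trace of $R^2$ has mean $rb$ and variance

$$2\sum_{w\ne w'}\langle u_w,u_{w'}\rangle^4\le2\sum_{w,w'}\langle u_w,u_{w'}\rangle^2=2r^2b.$$

Chebyshev's inequality gives $\operatorname{tr}(RM)=(1/6+o(1))rb$, which proves property 2.

For property 3, we separate large and small coefficients, as in Krahmer and Ward [14]. Fix a unit vector $z$ and put $c_w=\langle u_w,z\rangle^2$, so that $z^TRz=\sum_{w\in O}\sigma_wc_w$. In each circuit the $c_w$ sum to 1. Remove the $s$ largest from each circuit. By (6), the removed terms contribute at most 2 in absolute value. The remaining ones satisfy $c_w\le1/s$, and hence $\sum c_w^2\le r/s$. Hoeffding's inequality yields

$$\Pr\big[|z^TRz|>3\big]\le2e^{-s/(2r)}.$$

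Let $k=\lfloor s/(4rm)\rfloor$. In each subspace spanned by $k$ wires, take a $1/4$-net of the unit sphere with at most $9^k$ points. There are at most $2rmb$ wires, so these nets have at most $(18rmb)^k\le e^{mk}$ points in total. They do not depend on $\sigma$. With probability at least $1-2e^{-s/(4r)}$, all their points satisfy $|z^TRz|\le3$. Then $|z^TRz|\le6\|z\|^2$ on each of the subspaces. □

By property 3, any $k$ wires can be given jointly Gaussian values with covariance $M$. The idea of using local Gaussian distributions comes from [6]. By property 2 these distributions give the quadratic form of $R$ a large value, which property 1 rules out globally. We now express this conflict by constraints.

**Proposition 3.3.** *For every large $m$ there is a system $\Phi_0$ with Boolean variables and arity at most 3 that has the following properties. It has between $2^m$ and $2^m\mathrm{poly}(m)$ constraints, and each variable occurs in at most $\mathrm{poly}(m)$ of them. For some $k\ge2^m/\mathrm{poly}(m)$ and $d\le\mathrm{poly}(m)$,*

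$$\mathrm{lp}_k(\Phi_0)\le2^{-\Omega(m)},\qquad\mathrm{sos}_d(\Phi_0)\ge1/\mathrm{poly}(m).$$

**Proof.** We first build a system $\Phi$ over a larger alphabet. Give each wire a variable $y_w\in m^{-3}\mathbb Z\cap[-m,m]$. For each relation (5), impose

$$|\xi_w|\le2m^{-3},\qquad\text{where }\ \xi_w:=y_w-(\pm y_{w'}\pm y_{w''})/\sqrt2. \tag{7}$$

Let $g$ be the power of two with $m\le g<2m$. Partition the outputs of each circuit into groups of size $g$. For each group $Q$, impose

$$\sum_{w\in Q}\sigma_wy_w^2\ge\mu_Q-g/100,\qquad\text{where }\ \mu_Q:=\sum_{w\in Q}\sigma_wu_w^TMu_w. \tag{8}$$

There are at most $2rmb$ constraints. By Lemma 3.2, $|\mu_Q|\le2g$ and $\sum_Q\mu_Q\ge rb/8$.

*The linear bound.* For any set of at most $k$ wires, let $(\gamma_w)$ be a centered Gaussian vector with covariances $u_w^TMu_{w'}$. Round each $\gamma_w$ to the nearest value $y_w$ in the alphabet. These distributions agree on intersections, so they define a $k$-local functional.

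Each $\gamma_w$ has variance at most 2, and so lies in $[-m,m]$ except with probability $2e^{-m^2/4}$. The relations (5) hold almost surely for $\gamma$. Hence (7) fails with probability $2^{-\Omega(m)}$.

The vectors of a group are orthonormal, so its covariance matrix has norm at most 2. Thus $\sum_{w\in Q}\sigma_w\gamma_w^2$ has mean $\mu_Q$, and is a combination of $g$ independent squared standard Gaussians with coefficients in $[-2,2]$. By Bernstein's inequality, it falls below $\mu_Q-g/200$ with probability $e^{-\Omega(g)}$. Rounding a value in $[-m,m]$ changes its square by at most $m^{-2}$. Hence (8) also fails with probability $2^{-\Omega(m)}$, and $\mathrm{lp}_k(\Phi)\le2^{-\Omega(m)}$.

*The semidefinite bound.* Suppose a pseudo-expectation $L$ of level $2m$ has $L(v_\Phi)\le m^{-7}$. The number $\nu$ of violated constraints then satisfies $L(\nu)\le2rb\,m^{-6}$.

For vectors $Y$ whose entries are linear forms in $y$, the expression $\|Y\|_L=L(\sum_iY_i^2)^{1/2}$ is a Euclidean seminorm, invariant under orthogonal matrices. Let $x$ be the vector of input variables, $Y$ the vector of output variables, and $Z=(U_1x,\dots,U_rx)$. Both $\|Y\|_L$ and $\|Z\|_L$ are at most $m\sqrt{rb}$.

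Telescoping over the layers writes $Y-Z$ as a sum of $m$ vectors, each an orthogonal image of the residuals $\xi_w$ of one layer. We also have the 3-junta inequality $\xi_w^2\le4m^{-6}+9m^2\,\mathbf 1[(7)\text{ fails at }w]$. Therefore

$$\|Y-Z\|_L^2\le m\sum_wL(\xi_w^2)\le m\big(4m^{-6}rmb+9m^2L(\nu)\big)\le22\,rb\,m^{-3}.$$

Since $\sum_{w\in O}\sigma_wZ_w^2=x^TRx$, the Cauchy–Schwarz inequality and property 1 give

$$L\Big(\sum_{w\in O}\sigma_wy_w^2\Big)\le L(x^TRx)+\|Y-Z\|_L\|Y+Z\|_L\le2\sqrt{rm}\,m^2b+O\Big(\frac{rb}{\sqrt m}\Big)=o(rb).$$

On the other hand, each group satisfies the $g$-junta inequality

$$\sum_{w\in Q}\sigma_wy_w^2\ge\mu_Q-g/100-g(m^2+2)\,\mathbf 1[(8)\text{ fails at }Q].$$

Summing over the groups shows that the same quantity is at least $(1/8-1/100-o(1))rb$. This contradiction proves $\mathrm{sos}_{2m}(\Phi)\ge m^{-7}$.

*Boolean variables.* Represent each $y_w$ by $O(\log m)$ bits, so that every bit string represents some value. Each constraint is computed by a Boolean circuit of size $\mathrm{poly}(m)$ and fan-in two, and we pad these circuits to a common size. Introduce a variable for every gate. Require each gate to be evaluated correctly and each circuit to accept. Call the resulting system $\Phi_0$.

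Encode by evaluating the gates, and decode by reading the represented values. A satisfied old constraint then gives no new violation, and a violated one forces a violation in its own circuit. So $\Phi_0$ is a $(\mathrm{poly}(m),1,\mathrm{poly}(m))$-reduction of $\Phi$, and Lemma 2.1 applies. Each wire occurs in at most $2r+3$ old constraints, which gives the bound on occurrences. □

## 4. Amplification of the error

The constructions in this section are those of Dinur [8], with walks of random length as in Radhakrishnan [20]. What we need in addition is that their analysis is valid for pseudo-expectations of low level. We use assignment testers in the following form.

**Theorem 4.1** (see [2,8,9]). *There are constants $q\ge3$ and $\beta>0$ with the following property. For every $Q\subseteq\{0,1\}^h$ there is a system of arity at most $q$, on $h$ input bits and some auxiliary bits, such that:*

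- *every input in $Q$ extends to an assignment that violates no constraint;*
- *for $0<\delta\le1$, if an input differs from every member of $Q$ in at least $\delta h$ places, then each of its extensions violates at least a fraction $\beta\delta$ of the constraints.*

A *constraint graph* has a variable with alphabet $\{0,1\}^q$ at each vertex of a $\Delta$-regular multigraph, and a constraint on each arc. An arc and its reverse carry the same constraint, and a loop is its own reverse. We require that the transition matrix $P$ of the random walk have norm at most $\lambda$ on the vectors of mean zero. The absolute constants $\Delta$ and $\lambda<1$ are fixed by the next proof.

**Lemma 4.2.** *Let $\Phi$ have Boolean variables and arity at most $q$, and let each variable occur in at most $K$ constraints. Then $\Phi$ has an $(O(K),1,\Delta)$-reduction that is a constraint graph with $|\Phi|$ vertices.*

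**Proof.** Take a vertex for each constraint. Its label lists values for the variables of that constraint, and a loop checks that they satisfy it. For each old variable, place a bounded-degree multigraph of edge expansion at least 1 on the constraints containing it. These edges check agreement on that variable. Add a bounded-degree spectral expander on all the vertices, and then loops to make the graph regular, all with trivial constraints.

Encode by copying values. Only loops of violated old constraints can then fail. Decode each old variable by majority. If the decoded assignment violates a constraint, then its loop fails or its label is in the minority for one of its variables. For each variable, the number of minority labels is at most the number of its violated agreement edges. Both statements are inequalities between $O(K)$-juntas, and their sum gives (4). □

**Lemma 4.3.** *There are absolute constants $\varepsilon_0>0$ and $C_1\in\mathbb N$ with the following property. For every constraint graph $\Phi$ with $n$ vertices there is a constraint graph $\Phi'$, with between $n$ and $C_1n$ vertices, such that:*

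1. *$\mathrm{lp}_k(\Phi')\le C_1\,\mathrm{lp}_{C_1k}(\Phi)$ for all $k\ge2$;*
2. *if $d\ge2$ and $\mathrm{sos}_d(\Phi)\ge\delta>0$, then $\mathrm{sos}_{d'}(\Phi')\ge\min\{2\delta,\varepsilon_0\}$ for all $d'\ge C_1(d+1/\delta)$.*

**Proof.** Let $T$ be an integer to be chosen at the end. We write $\ell$ for a sufficiently large integer that depends only on $T$.

*Powering.* Define a system $\Psi$ with one variable for each vertex $u$. Its value gives an *opinion* in $\{0,1\}^q$ on every vertex within distance $2T$ of $u$. A constraint, which we call a *test*, is indexed by a number $j\in\{1,\dots,2T\}$ and a walk $u_0,\dots,u_{2T}$ with arcs $a_1,\dots,a_{2T}$. It requires, for every $i\le j$, that the opinion of $u_0$ on $u_{i-1}$ and the opinion of $u_j$ on $u_i$ satisfy the constraint of $a_i$.

Encode by giving truthful opinions. A test then fails only if one of its arcs is violated, so

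$$2T\,v_\Phi-v_\Psi\circ\mathrm{enc}\in J_\ell. \tag{9}$$

To decode at $u$, take a random walk from $u$ whose length is uniform in $\{0,\dots,T-1\}$, and choose the most likely opinion of its endpoint on $u$. This opinion has probability $\pi(u)\ge2^{-q}$. Let $X_a$ indicate that the decoded assignment violates the arc $a$, and put $v=\mathbb E_aX_a=v_\Phi\circ\mathrm{dec}$.

For a given test, let $N$ count the indices $i\le j$ such that $i\le T$, $j-i<T$, $X_{a_i}=1$, and both opinions used at $a_i$ equal the decoded values. Put $N'=\sum_{i=1}^{2T}X_{a_i}$. The test fails whenever $N>0$, and $0\le N\le N'$. Hence, for every real $\alpha$, we have the $\ell$-junta inequality

$$\mathbf 1[\text{the test fails}]\ge2\alpha N-\alpha^2N'^2. \tag{10}$$

*Two moments.* Let $L$ be a pseudo-expectation of level at least $\ell$ on $\Psi$, and write $\mathbb E$ for the average over tests. The lengths $(i-1,j-i)$ in the definition of $N$ range over $\{0,\dots,T-1\}^2$. Given $a_i$, the parts of the walk on its two sides are independent. So

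$$\mathbb EN=\frac T2\,\mathbb E_a\big[X_a\,\pi(\mathrm{tail}\,a)\,\pi(\mathrm{head}\,a)\big],$$

and consequently

$$L(\mathbb EN)\ge\tfrac12c_0T\,L(v),\qquad c_0:=4^{-q}. \tag{11}$$

Let $f(u)$ be the average of $X_a$ over the arcs leaving $u$. With the inner product of the uniform distribution on vertices,

$$\mathbb EN'^2=2Tv+2\sum_{i<i'}\langle f,P^{\,i'-i-1}f\rangle.$$

For each $h\ge0$, the expression $v^2+\lambda^h\langle f,f\rangle-\langle f,P^hf\rangle$ is a positive semidefinite quadratic form in $f$. It is therefore a sum of squares of members of $V_\ell$. Also $v-\langle f,f\rangle\in J_\ell$. It follows that

$$L(\mathbb EN'^2)\le c_1T\,L(v)+4T^2L(v^2),\qquad c_1:=2+4/(1-\lambda). \tag{12}$$

Put $z=T\,L(v)$ and $\operatorname{var}_L(v)=L(v^2)-L(v)^2\ge0$. Average (10) over the tests with $\alpha=c_0/(2c_1+8z)\le1$, and use (11) and (12). We obtain

$$L(v_\Psi)\ge\frac{c_0^2z}{4(c_1+4z)}-4T^2\operatorname{var}_L(v)\ge c_2\min\{T\,L(v),1\}-4T^2\operatorname{var}_L(v), \tag{13}$$

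where $c_2=c_0^2/(4c_1+16)$ does not depend on $T$.

*Conditioning.* We remove the variance term by conditioning, a device familiar from [1,21]. Suppose $\mathrm{sos}_d(\Phi)\ge\delta$. Put $h=\lceil8T^2/(c_2\delta)\rceil$, and let $L$ have level $\ell(d+h)$.

Let $\hat v$ be the average of $X_a$ over $h$ independent random arcs. Averaged over this sample, $(v-\hat v)^2$ equals $(v-v^2)/h$ as a function. We may therefore fix a sample with $L((v-\hat v)^2)\le1/h$.

Let $I$ range over the indicators of the possible values of the $h$ sampled bits. These are $\ell h$-juntas with sum 1. If $L(I)>0$, then $L_I(g)=L(Ig)/L(I)$ is a pseudo-expectation of level $\ell d$. Composing it with the decoder shows that $L_I(v)\ge\delta$. Since $\hat v$ is constant where $I=1$, we have

$$\sum_{I:L(I)>0}L(I)\operatorname{var}_{L_I}(v)\le L\big((v-\hat v)^2\big)\le1/h.$$

Apply (13) to each $L_I$ and average with the weights $L(I)$. The terms $L(Iv_\Psi)$ with $L(I)=0$ are nonnegative, so

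$$\mathrm{sos}_{\ell(d+h)}(\Psi)\ge c_2\min\{T\delta,1\}-4T^2/h\ge\tfrac12c_2\min\{T\delta,1\}. \tag{14}$$

*Reducing the alphabet.* Pad the labels of $\Psi$ to a common bit length, and replace each by its Hadamard codeword. This code has relative distance $1/2$. Replace each test by the system of Theorem 4.1 for the set of accepted codewords at its one or two vertices. Only finitely many sets occur for a given $T$. By repeating constraints, we give all these systems the same size.

Decode each word to a nearest codeword. If the decoded labels fail a test, then its input has relative distance at least $1/8$ from every accepted input. The new system is thus an $(\ell,1,8/\beta)$-reduction of $\Psi$. Its number of constraints per vertex of $\Phi$, and the number of occurrences of each variable, are bounded in terms of $T$.

Apply Lemma 4.2 to obtain $\Phi'$. Set $\varepsilon_0=\beta c_2/(16\Delta)$, which is independent of $T$, and choose $T=\lceil2/\varepsilon_0\rceil$. The two claims follow from (9), (14) and Lemma 2.1. □

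**Corollary 4.4.** *For every large $m$ there is a constraint graph $\Phi$, with between $2^m$ and $2^m\mathrm{poly}(m)$ vertices, such that*

$$\mathrm{lp}_k(\Phi)\le2^{-\Omega(m)},\qquad\mathrm{sos}_d(\Phi)\ge\varepsilon_0$$

*for some $k\ge2^m/\mathrm{poly}(m)$ and $d\le\mathrm{poly}(m)$.*

**Proof.** Apply Lemma 4.2 to the system of Proposition 3.3. The semidefinite bound is at least some $\delta=1/\mathrm{poly}(m)$. After $j=O(\log m)$ applications of Lemma 4.3, it is at least $\varepsilon_0$.

The size and the linear bound grow, and the locality shrinks, by a factor of at most $C_1^j=\mathrm{poly}(m)$. Each application replaces the semidefinite level $d$ by at most $\lceil C_1(d+1/\delta)\rceil$. The final level is therefore $\mathrm{poly}(m)$. □

## 5. Application to Max-Cut

**Proposition 5.1.** *There are constants $\varepsilon>0$ and $a\in\mathbb N$ such that, for every large $m$, there are a simple graph $G_m$ with $2^mm^a$ nodes, a number $\theta>0$, and a $\lfloor2^m/m^a\rfloor$-local functional $L$ with*

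$$L(\mathrm{cut}_{G_m})\ge\theta+1,\qquad\mathrm{las}_{m^a}(G_m)\le(1-\varepsilon)\theta.$$

**Proof.** Take $\Phi$ from Corollary 4.4. Create one node for each bit of each label, and one reference node $o$. A cut $x$ decodes to the bits $x_i\oplus x_o$.

Each constraint involves at most $2q$ bits. The standard reduction through not-all-equal clauses [17] gives it a gadget of bounded size. The terminals of the gadget are the nodes of its bits and $o$. Given the sides of the terminals, the largest cut of the gadget equals a fixed integer if the decoded bits satisfy the constraint, and is smaller otherwise. Replacing every edge by a path of length three preserves this property. The union $G_m$ of the gadgets, with disjoint internal nodes, is then simple.

Let $W$ be the sum of the fixed integers. To encode, set $x_o=0$ and choose the internal nodes of each gadget optimally. For absolute constants $c$ and $\ell$, both maps are $\ell$-local, $W\le c|\Phi|$, and

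$$W-\mathrm{cut}_{G_m}-|\Phi|\,v_\Phi\circ\mathrm{dec}\in J_\ell,\qquad c|\Phi|\,v_\Phi-W+\mathrm{cut}_{G_m}\circ\mathrm{enc}\in J_\ell.$$

We argue as in Lemma 2.1. The Lasserre bound at some level $\mathrm{poly}(m)$ is at most $W-\varepsilon_0|\Phi|$. Some functional of locality $2^m/\mathrm{poly}(m)$ has $L(\mathrm{cut}_{G_m})\ge W-o(|\Phi|)$.

Put $\theta=W-\varepsilon_0|\Phi|/2$ and $\varepsilon=\varepsilon_0/(2c)$. Finally, choose $a$ large enough and add isolated nodes. They do not change the Lasserre bound, and $L$ extends to them by setting them to 0. □

**Theorem 5.2.** *There are constants $\varepsilon>0$ and $C$ such that, for every large $n$, some simple unweighted graph $G$ with $n$ nodes satisfies*

$$0<\mathrm{las}_d(G)\le(1-\varepsilon)\,\mathrm{han}_t(G)\qquad\text{for all } d\ge\log^Cn\text{ and }2\le t\le n/\log^Cn.$$

**Proof.** Take the largest $m$ with $2^mm^a\le n$, and add isolated nodes to $G_m$. Then $m=\Theta(\log n)$ and $2^m/m^a\ge n/\mathrm{polylog}\,n$. Apply Proposition 5.1 and (3). □

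## 6. Handelman hierarchy and general linear programs

Following Chan, Lee, Raghavendra and Steurer [5], a *linear relaxation* of Max-Cut on $n$ nodes consists of:

- a polyhedron $\mathcal P$ that does not depend on the graph;
- a point $p(x)\in\mathcal P$ for each $x\in\{0,1\}^n$;
- a linear objective $c_G$ for each graph $G$, with $c_G(p(x))=\mathrm{cut}_G(x)$.

Its *size* is the number of inequalities defining $\mathcal P$, and its value is $\mathrm{LP}(G)=\sup_{\mathcal P}c_G$. Every extended formulation of a polyhedron containing the cut polytope is of this kind.

The transfer theorem of Kothari, Meka and Raghavendra [13] turns levels into sizes, but increases the number of nodes polynomially. We can afford only a polylogarithmic increase, so we prove the transfer that we need. The random placement and the truncation below come from [5]. Splitting one block at a time while controlling a norm is a scalar analogue of the argument in [16]; see also [12] for a nearly lossless transfer for semidefinite programs.

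Let $f$ be a function on $(\{0,1\}^K)^p$, with the uniform distribution. For $\iota\in\{1,\dots,K\}^p$ and $y\in\{0,1\}^p$, put

$$f^\iota(y)=\mathbb E\big[f(x)\mid x_{i,\iota_i}=y_i\text{ for all }i\big].$$

For $\omega\in\{0,1,*\}^p$, let $|\omega|$ be the number of entries other than $*$. Let $\mathbf 1_\omega(y)$ indicate that $y$ agrees with $\omega$ in those entries.

**Lemma 6.1.** *If $f\ge0$, there are numbers $c_\omega(\iota)\ge0$ such that*

$$f^\iota=\sum_\omega c_\omega(\iota)\mathbf 1_\omega,\qquad\mathbb E_\iota\,c_\omega(\iota)^2\le(4/K)^{|\omega|}\,\mathbb Ef^2.$$

**Proof.** We use induction on $p$, the case $p=0$ being trivial. Let $g_0$ and $g_1$ be the averages of $f$ over the first block subject to $x_{1,\iota_1}=0$ and $x_{1,\iota_1}=1$. They are functions of the other blocks. Put

$$f_*=\min\{g_0,g_1\},\qquad f_0=g_0-f_*,\qquad f_1=g_1-f_*.$$

These functions are nonnegative, and $g_{y_1}=f_*+\mathbf 1[y_1=0]f_0+\mathbf 1[y_1=1]f_1$.

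The function $f_*$ is at most the average of $f$ over the first block, so $\mathbb Ef_*^2\le\mathbb Ef^2$. Both $f_0$ and $f_1$ are at most $|g_0-g_1|$. This is twice the absolute value of the Fourier coefficient of $f$, within the first block, at the coordinate $\iota_1$. By Parseval's identity, $\mathbb E_{\iota_1}\mathbb Ef_0^2$ and $\mathbb E_{\iota_1}\mathbb Ef_1^2$ are at most $(4/K)\mathbb Ef^2$. The three functions do not depend on $\iota_2,\dots,\iota_p$, so we may apply the induction hypothesis to each. □

**Lemma 6.2.** *Let $G$ be a simple graph with $p$ nodes, and let $2\le k\le p$ satisfy $p^2\le2^k$. Suppose that $L(\mathrm{cut}_G)\ge\theta+1$ for a $k$-local functional $L$. Put $B=ep/k$ and $K=\lceil(5B)^5\rceil$. Then every linear relaxation on $n\ge Kp$ nodes of size less than $2^k$ has value greater than $\theta$ on some copy of $G$ with isolated nodes added.*

**Proof.** Arrange $Kp$ of the nodes in $p$ blocks of size $K$, and fix the other variables to 0. Let $G_\iota$ be the copy of $G$ that places node $i$ at position $\iota_i$ of block $i$.

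Evaluate the slacks of the inequalities at the points $p(x)$, and include the constant function 1. After discarding zero functions and scaling, we have at most $2^k$ functions $f_j\ge0$ with $\mathbb Ef_j=1$.

Put $\Lambda=(8B)^k$, and call $j$ *bounded* if $\max f_j\le\Lambda$. In that case $\mathbb Ef_j^2\le\Lambda$. Let $r_j^\iota$ be the sum of the terms with $|\omega|>k$ in the decomposition of $f_j^\iota$ from Lemma 6.1. With $\eta=2B/\sqrt K\le1/(24B^{3/2})$, every bounded $j$ satisfies

$$\mathbb E_\iota\,\mathbb E_y\,r_j^\iota(y)\le\sqrt\Lambda\sum_{h>k}\binom ph(4/K)^{h/2}\le\sqrt\Lambda\sum_{h>k}\eta^h\le\sqrt\Lambda\,\eta^k.$$

Fix $\iota$ such that the sum of $\mathbb E_y r_j^\iota$ over the bounded $j$ is at most $2^k\sqrt\Lambda\,\eta^k$.

Suppose $\mathrm{LP}(G_\iota)\le\theta$. By Farkas' lemma,

$$\theta-\mathrm{cut}_{G_\iota}=\sum_ja_jf_j,\qquad a_j\ge0.$$

The left side is at most $\theta\le p^2\le2^k$. Hence $a_j\le2^k$ for all $j$, and $a_j\le2^k/\Lambda$ when $j$ is not bounded. Taking conditional expectations gives $\theta-\mathrm{cut}_G=g+r$, where $g\in J_k$ and

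$$r=\sum_{j\text{ bounded}}a_jr_j^\iota+\sum_{j\text{ not bounded}}a_jf_j^\iota\ \ge0,\qquad\mathbb Er\le4^k\sqrt\Lambda\,\eta^k+4^k/\Lambda.$$

Extend $L$ by zero on the Fourier characters of degree greater than $k$. There are at most $B^k$ other characters, and $|L|\le1$ on each. Every Fourier coefficient of $r$ is at most $\mathbb Er$ in absolute value. Therefore

$$|L(r)|\le B^k\,\mathbb Er\le\big(4\sqrt8\,B^{3/2}\eta\big)^k+2^{-k}\le2^{1-k}<1.$$

Since $L(g)\ge0$, we get $L(\mathrm{cut}_G)<\theta+1$, a contradiction. □

**Theorem 6.3.** *There are constants $\varepsilon>0$ and $C$ such that the following holds for every large $n$. For each linear relaxation of Max-Cut on $n$ nodes of size at most $2^{n/\log^Cn}$, some simple unweighted graph $G$ with $n$ nodes satisfies*

$$0<\mathrm{las}_d(G)\le(1-\varepsilon)\,\mathrm{LP}(G)\qquad\text{for all }d\ge\log^Cn.$$

**Proof.** Apply Lemma 6.2 to the graph $G_m$ of Proposition 5.1, with $p=2^mm^a$ and $k=\lfloor2^m/m^a\rfloor$. Here $K=\mathrm{poly}(m)$. Taking the largest $m$ with $Kp\le n$ gives $m=\Theta(\log n)$ and $k\ge n/\mathrm{polylog}\,n$. Relabeling nodes and adding isolated nodes do not change the Lasserre bound. □

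**Remark 6.4.** The constant $\varepsilon$ comes from gap amplification and is small. The theorems do not improve the known worst-case integrality gaps of linear relaxations at these levels. Their content is that the error occurs on graphs where a small semidefinite program does better, though not necessarily better than the Goemans–Williamson guarantee [10] on other graphs would suggest. We also do not prove the separation with a constant Lasserre level, or with a Handelman level linear in $n$.
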